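# Untrained ReLU Graph Neural Networks Reach the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article proves that a graph neural network (GNN) needs no training to find communities at the information-theoretic limit. We study finite width ReLU GNNs with independent Gaussian weights and pure noise as input. First, we show that after such a network has oversmoothed, the residual of one output channel against another is the second eigenvector of its aggregation operator, orthogonalized against the first. Second, and mainly, we prove that with non-backtracking aggregation, depth $O(\log n)$ and width $O(\log\log n)$ suffice for weak recovery in the sparse two-community stochastic block model everywhere above the Kesten–Stigum threshold. Finally, at logarithmic degree, the same network with adjacency aggregation recovers every label above the exact recovery threshold.

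## 1. Introduction

GNNs are a standard tool for grouping the vertices of a graph, and the stochastic block model (SBM) is a standard test of such tools. The sparse two-community SBM has a sharp limit, the Kesten–Stigum (KS) threshold, below which no algorithm beats random guessing. Trained GNNs come close to it in experiments [CLB19]. Networks with random weights also separate communities in small examples [KW17].

Kawamoto, Tsubaki and Obuchi [KTO18] asked how much of this performance comes from training and how much from the architecture. Their mean-field analysis of one untrained network predicts a detectability limit short of the KS threshold. To our knowledge, it has remained open whether a nonlinear GNN with random weights can reach the threshold, and even whether one provably detects communities at constant average degree. We answer both questions positively, through three results:

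**(1) Oversmoothing preserves the signal.** Once the features have collapsed onto the top eigenvector of the aggregation operator, the second eigenvector can still be read from two output channels. The early, strongly nonlinear layers do not erase it. See Theorems 2.1 and 4.1.

**(2) Weak recovery.** An untrained non-backtracking ReLU GNN detects communities for all parameters above the KS threshold. This is our main result. See Theorems 2.2 and 4.2.

**(3) Exact recovery.** At logarithmic degree, an untrained ReLU GNN that sums over neighbors labels every vertex correctly above the exact recovery threshold. See Theorem 2.3 and Corollary 4.3.

**Outline.** In §2 we define the networks and describe the results informally. We discuss earlier work in §3, give precise statements in §4, and prove them in §5.

## 2. Informal Overview of Theorems

### 2.1. Definitions and Assumptions

Let $n$ be even and give half of $n$ vertices the label $\tau_v=1$ and half the label $\tau_v=-1$. In $\mathrm{SBM}(p_{\rm in},p_{\rm out})$, pairs of vertices are joined independently, with probability $p_{\rm in}$ if their labels agree and $p_{\rm out}$ otherwise.

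An *aggregation operator* is an entrywise non-negative matrix $P$ indexed by a finite set $I$. We use two:

- the adjacency matrix $A$, indexed by vertices;
- the non-backtracking matrix $B$, indexed by directed edges, with $B_{u\to v,\,x\to y}=\mathbf 1\{x=v,\ y\ne u\}$.

With $\sigma(t)=\max(t,0)$, the network of width $w$ and depth $L$ is
$$Z^{(\ell+1)}=P\,\sigma(Z^{(\ell)})\,W^{(\ell+1)},\qquad \ell=0,\dots,L. \tag{2.1}$$
All entries of the input $Z^{(0)}\in\mathbb R^{I\times w}$ and of the weights $W^{(\ell)}\in\mathbb R^{w\times w}$ are independent $\mathcal N(0,2/w)$ variables, independent of the graph.

Let $z_1,z_2\in\mathbb R^I$ be the first two columns of $Z^{(L+1)}$. The *readout* is their normalized least squares residual,
$$f=\frac{\tilde z}{\|\tilde z\|},\qquad \tilde z=z_2-\frac{\langle z_1,z_2\rangle}{\|z_1\|^2}z_1, \tag{2.2}$$
with $f=0$ if a denominator vanishes. It uses no labels and has no parameters. We assume throughout that
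$$L\ge C_*\log n,\qquad 2\log_2L\le w\le n, \tag{2.3}$$
where $C_*$ is a sufficiently large constant. Some growth of $w$ with $L$ is necessary, since a weight matrix is entirely negative with probability $2^{-w^2}$, and all later features then vanish.

We write "whp" for "with probability tending to one as $n\to\infty$". Feature vectors are rows, with Euclidean norm $|\cdot|$. The symbol $\|\cdot\|$ denotes the Euclidean norm on $\mathbb R^I$ and the associated operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Positive constants $c,C$ may change from line to line and never depend on $n,w,L$.

### 2.2. What an Oversmoothed Network Computes

**Theorem 2.1** (Informal Version of Theorem 4.1). *Suppose that the two leading eigenvalues of $P$ are separated from each other and from the rest, and that the network oversmooths within $O(\log n)$ layers. Then $f$ is, up to sign and a small error, the second eigenvector of $P$ orthogonalized against the first.*

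For a linear network this is power iteration. For a ReLU network there is an obstacle. The second eigenvector starts with a fraction of order $1/|I|$ of the energy, while each early ReLU alters a constant fraction. These alterations are far larger than the signal, so a perturbation bound cannot exclude cancellation.

We use the identity $\sigma(t)-\sigma(-t)=t$ instead. A neuron cannot cancel the signal for both signs of its weight vector, and so each layer keeps a constant fraction of the signal (Lemma 5.3).

**Practical Takeaway 2.1.** Features that are nearly of rank one may still encode the communities. Project out the dominant direction before clustering them.

### 2.3. Weak Recovery at Initialization

**Theorem 2.2** (Informal Version of Theorem 4.2). *In $\mathrm{SBM}(a/n,b/n)$ with $a,b>0$, the untrained network with $P=B$ beats random guessing whenever any algorithm does.*

Most of the work lies in showing that this network oversmooths in $O(\log n)$ layers. The matrix $B$ is far from normal, and its eigenvalue gap does not give a contraction in each layer. We handle the first $\frac1{10}\log_d n$ layers on a Galton–Watson tree, where $d$ is the average degree.

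After that we split the deviation from rank one into two parts. One is so small that the ReLU acts almost linearly on it. The other lives on so few edges that positivity of $B$ controls it.

**Practical Takeaway 2.2.** On sparse block models, reaching the KS threshold is not by itself evidence that a GNN has learned. The untrained network is a baseline worth reporting.

### 2.4. Exact Recovery at Initialization

**Theorem 2.3** (Informal Version of Corollary 4.3). *In the assortative SBM with logarithmic degree, above the exact recovery threshold, the signs of $f$ for $P=A$ give the planted partition.*

Our results concern two communities and exact arithmetic. They do not locate the threshold of adjacency aggregation at constant degree, and in particular they do not test the prediction of [KTO18] for its tanh network.

## 3. Review of Literature

The first relevant line of work concerns thresholds. Weak recovery in $\mathrm{SBM}(a/n,b/n)$ is possible exactly when $(a-b)^2>2(a+b)$ [MNS15, Mas14, MNS18]. The non-backtracking spectral method was proposed in [KMM+13] and proved to reach this threshold in [BLM18], whose estimates we use. The exact recovery threshold was found in [ABH16, MNS16], and the second adjacency eigenvector attains it [AFWZ20]. The idea of reading clusters from the transient of a linear averaging process appears in [LC10, BCN+20].

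A second line studies GNNs on block models. The closest work is [KTO18], which treats the recursion (2.1) with adjacency aggregation and tanh activation by a non-rigorous mean-field calculation. The article [CLB19] brought the non-backtracking operator into trained GNNs for community detection. Its evidence near the threshold is experimental, and its theory concerns linear networks. The recovery guarantees of [PRK+24] are for suitably chosen weights and diverging degree. The articles [BFJ23, Bar26] study message passing on sparse graphs with informative features. Here the weights are random, the features carry no information, and the degree may be constant.

A third line concerns oversmoothing. Exponential collapse is proved under norm conditions on the weights in [OS20], and for random finite width ReLU GNNs with symmetric aggregation in [DH23]. Lemma 5.1(i) restates the covariance comparison of [DH23], and the symmetric collapse estimate in §5.2 is theirs. Finer descriptions of deep linear GNNs appear in [CLC+25, SWJS25]. Lemma 5.1(ii) is the sign symmetry used in [HN20]. The combination of two norms in Lemma 5.4 follows a device from [HM11].

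## 4. Theoretical Results

### 4.1. Reading the Second Eigenvector from an Oversmoothed Network

Multiplying $P$ by a positive number does not change $f$, so we normalize its spectral radius to one. We call a sequence of possibly random operators $P$ *gapped* if, for some $c,C>0$, the following hold whp.

- **(G1)** There is a real decomposition $P=\xi_1\eta_1^\top+\lambda\xi_2\eta_2^\top+R$ with $\|\xi_i\|=1$, $\langle\eta_i,\xi_j\rangle=\delta_{ij}$, $R\xi_i=0$ and $\eta_i^\top R=0$. Moreover $\xi_1,\eta_1\ge0$ and $|\langle\xi_1,\xi_2\rangle|\le\frac12$.
- **(G2)** We have $c\le|\lambda|\le1-c$, $|I|\le n^C$, $\|\eta_i\|\le n^C$, and $\|R^j\|\le n^C((1-c)|\lambda|)^j$ for all $j\ge1$.
- **(G3)** For each $e\in I$, either $\xi_1(e)\ge n^{-C}$, or row $e$ of $P^j$ vanishes for all $j\ge C\log n$.

Write $H^{(\ell)}=\sigma(Z^{(\ell)})$, and let $\Pi$ be the orthogonal projection onto $\xi_1^\perp$. The network *oversmooths at logarithmic depth* if, for every $q>0$, there is a deterministic $T$ with $q\log n\le T\le C_q\log n$ such that, when $C_*$ is large enough,
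$$\|\Pi H^{(T)}\|_F\le n^{-q}\quad\text{whp}. \tag{4.1}$$

**Theorem 4.1.** *Let $P$ be gapped, and suppose the network oversmooths at logarithmic depth. There is a constant $C_*$ such that, under (2.3), whp*
$$\min_\pm\left\|f\pm\frac{\Pi\xi_2}{\|\Pi\xi_2\|}\right\|\le n^{-2}.$$
*If $P$ is gapped and symmetric, the oversmoothing hypothesis holds automatically.*

### 4.2. Reaching the Kesten–Stigum Threshold

Run the network with $P=B$ on the largest connected component, and extend $f$ by zero to the other edges. With independent $U_v$ uniform on $[-1,1]$ and a constant $K$, set
$$F_v=\sqrt n\sum_{u\sim v}f(v\to u),\qquad \hat\tau_v=\operatorname{sign}(F_v+KU_v). \tag{4.2}$$

**Theorem 4.2.** *Let $a,b>0$ satisfy $(a-b)^2>2(a+b)$, and draw the graph from $\mathrm{SBM}(a/n,b/n)$. There are $C_*,K,c>0$, depending only on $a,b$, such that under (2.3) the following hold whp. The readout $f$ is within $o(1)$ of a unit eigenvector for the eigenvalue of $B$ of second largest modulus, and*
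$$\Big|\frac1n\sum_v\hat\tau_v\tau_v\Big|\ge c .$$

By [MNS15], no algorithm achieves this when $(a-b)^2\le2(a+b)$. Condition (2.3) allows $L=O(\log n)$ and $w=O(\log\log n)$.

### 4.3. Reaching the Exact Recovery Threshold

**Corollary 4.3.** *Let $a>b>0$ satisfy $\sqrt a-\sqrt b>\sqrt2$. Draw the graph from $\mathrm{SBM}(a\log n/n,\,b\log n/n)$, with loops allowed as in [AFWZ20], and take $P=A$. There is a constant $C_*$ such that, under (2.3), whp $\operatorname{sign}(f)=\pm\tau$.*

No algorithm achieves this when $\sqrt a-\sqrt b<\sqrt2$ [ABH16].

## 5. Proofs

By (2.3), $w\to\infty$ and $L2^{-0.9w}\to0$. Our estimates for new, independent layers are uniform in the features entering them, so we may apply them conditionally on the graph and the earlier layers. We often use that a random variable is whp at most $\log n$ times its $L^2$ norm.

### 5.1. Preparatory Results

Put $X=\frac2w\sum_{i=1}^w\sigma(g_i)^2$ for independent standard Gaussians $g_i$. Then $\mathbb EX=1$ and $\mathbb EX^2=1+5/w$.

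**Lemma 5.1.** *Let $W$ be a weight matrix, let $x,x',y,m\in\mathbb R^w$ with $m\ne0$, and let $D=\operatorname{diag}(\mathbf 1\{(mW)_i>0\})$.*

*(i) $\mathbb E|\sigma(xW)-\sigma(x'W)|^2\le|x-x'|^2$.*

*(ii) $|yWD|^2$ has the law of $|y|^2X$.*

*(iii) Let $x=tm+y$ with $t>0$, and put $\theta=|y|/(t|m|)$. Then $\mathcal E=\sigma(xW)-xWD$ satisfies $\mathbb P(\mathcal E\ne0)\le w\theta$ and $\mathbb E|\mathcal E|^2\le4\sqrt\theta\,|y|^2$.*

*Proof.* (i) The numbers $\sigma(s)-\sigma(s')$ and $\sigma(-s')-\sigma(-s)$ have the same sign and sum to $s-s'$. Their squares therefore sum to at most $(s-s')^2$. Apply this in each coordinate, and use the symmetry $W\mapsto-W$ together with $\mathbb E|(x-x')W|^2=2|x-x'|^2$.

(ii) Negating column $i$ of $W$ flips $D_{ii}$ and preserves $|(yW)_i|$. Hence $D_{ii}$ is a fair bit independent of $|(yW)_i|$.

(iii) We have $|\mathcal E_i|\le|(yW)_i|$, and $\mathcal E_i=0$ unless $(xW)_i$ and $(mW)_i$ differ in sign. For $\theta<1$ this has probability $\angle(x,m)/\pi\le\arcsin(\theta)/\pi\le\theta$. For $\theta\ge1$ the bound $\theta$ is trivial. A union bound gives the first claim. Cauchy–Schwarz gives $\mathbb E\mathcal E_i^2\le\sqrt3\,(2/w)|y|^2\sqrt\theta$, and hence the second. ∎

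Let $\Phi_j$ be a composition of $j$ independent layers $H\mapsto\sigma(PHW)$. Part (i), Minkowski's inequality and $P\ge0$ give, by induction on $j$,
$$\big(\mathbb E|\Phi_j(H)_e-\Phi_j(H')_e|^2\big)^{1/2}\le\sum_{e'}(P^j)_{ee'}|H_{e'}-H'_{e'}|. \tag{5.1}$$
In the same way,
$$\big(\mathbb E|H^{(j)}_e|^2\big)^{1/2}\le(P^j\mathbf 1)_e. \tag{5.2}$$

Given $m\neq0$ and independent weights $W_1,W_2,\dots$, define the *reference path* from $m$ by $m_0=m$, $J_0=\mathrm{Id}$ and
$$D_j=\operatorname{diag}(\mathbf 1\{(m_{j-1}W_j)_i>0\}),\qquad J_j=J_{j-1}W_jD_j,\qquad m_j=mJ_j=\sigma(m_{j-1}W_j).$$
By part (ii), every fixed $y$ satisfies
$$\mathbb E|yJ_j|^2\le|y|^2,\qquad \mathbb E|yJ_j|^4\le(1+5/w)^j|y|^4. \tag{5.3}$$

The next result says that the leading component does not decay exponentially.

**Lemma 5.2.** *Let $m_0\ne0$, and let $m_j$ be a function of $W_1,\dots,W_j$ with $|m_j|\ge|\sigma(m_{j-1}W_j)|$. There is a deterministic $\epsilon_n\to0$ such that whp, for all $1\le j\le L$, the vector $m_{j-1}W_j$ has at least two positive entries and*
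$$|m_j|\ge e^{-\epsilon_nj}|m_0|/\log n.$$
*Consequently, if $\eta\ge0$ and $\eta^\top P=\eta^\top$, then for each fixed $C$, whp*
$$|\eta^\top H^{(\ell)}|\ge n^{-o(1)}\langle\eta,\mathbf 1\rangle\qquad\text{for all }\ell\le\min(L,C\log n). \tag{5.4}$$

*Proof.* Let $\hat m_j$ be the direction of $m_j$, chosen arbitrarily if $m_j=0$. The variables $X_j=|\sigma(\hat m_{j-1}W_j)|^2$ are independent copies of $X$. A layer has fewer than two positive entries with probability $(w+1)2^{-w}$. Also,
$$\mathbb P(X<\delta)\le e^{s\delta w/2}\Big(\frac12+\frac1{2\sqrt{1+2s}}\Big)^w\le2^{-0.9w}$$
for a large absolute constant $s$ and a small absolute constant $\delta$. Whp neither event occurs in $L$ layers.

By bounded convergence, $\alpha_w=\mathbb E[X^{-1}\mathbf 1\{X\ge\delta\}]\to1$. The non-negative martingale $\alpha_w^{-j}\prod_{i\le j}X_i^{-1}\mathbf 1\{X_i\ge\delta\}$ has mean one, so whp it never exceeds $\log^2n$. This proves the first claim.

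For (5.4), take $m_\ell=\eta^\top H^{(\ell)}$. Since $\sigma$ is subadditive and positively homogeneous, $m_{\ell+1}\ge\sigma(m_\ell W^{(\ell+1)})$ entrywise. Finally, $w^{-1/2}\sum_i(m_0)_i$ has mean $\langle\eta,\mathbf 1\rangle/\sqrt\pi$ and variance at most $\langle\eta,\mathbf 1\rangle^2/w$. Thus $|m_0|\ge\langle\eta,\mathbf 1\rangle/2$ whp. ∎

For a matrix $N$ with two rows, let $\operatorname{area}(N)=\det(NN^\top)^{1/2}$. The following lemma rules out cancellation of the signal.

**Lemma 5.3.** *There is an absolute constant $\delta>0$ with the following property for all large $w$. Let $\Lambda\in\mathbb R^{2\times I}$ and $G\in\mathbb R^{I\times p}$ be arbitrary, and let $W\in\mathbb R^{p\times w}$ have independent $\mathcal N(0,2/w)$ entries. With probability at least $1-2^{-0.9w}$,*
$$\operatorname{area}(\Lambda\sigma(GW))\ge\delta\operatorname{area}(\Lambda G).$$

*Proof.* We may assume that the right side is positive. Multiplying $\Lambda$ on the left by an invertible matrix rescales both sides equally, so we may also assume that $\Lambda G$ has orthonormal rows.

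The columns of $\Lambda\sigma(GW)$ are $\sqrt{2/w}\,r_i$, where the $r_i$ are independent copies of $r(g)=\Lambda\sigma(Gg)$ and $g$ is standard Gaussian. Now
$$r(g)-r(-g)=\Lambda Gg\sim\mathcal N(0,\mathrm{Id}_2).$$
Fix a unit vector $u\in\mathbb R^2$ and $s>0$. The two events $|\langle u,r(\pm g)\rangle|<s$ have equal probability, and their intersection has probability at most $2s$. Hence
$$\mathbb P(|\langle u,r(g)\rangle|<s)\le\tfrac12+s.$$

Reveal $r_1,\dots,r_w$ in order and mark successes as follows. After an even number of successes, $r_i$ is a success if its norm is at least $s$. After an odd number, it is a success if its distance from the line spanned by the latest success is at least $s$.

Each step fails with conditional probability at most $\frac12+s$. So there are fewer than $sw$ successes with probability at most
$$\Big(\tfrac12+s\Big)^{(1-s)w}\sum_{j\le sw}\binom wj\le2^{-0.9w},$$
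if $s$ is a small absolute constant. Each completed pair $r,r'$ of successes has $\det(rr^\top+r'r'^\top)^{1/2}\ge s^2$. By Minkowski's determinant inequality, $\det^{1/2}$ is superadditive on positive semidefinite $2\times2$ matrices. The area is thus at least $(2/w)\lfloor sw/2\rfloor s^2\ge s^3/2$. ∎

Our last preparatory result concerns a Galton–Watson tree with Poisson$(d)$ offspring, where $d>1$. Let $\nu_\ell$ be the size of generation $\ell$ divided by $d^\ell$. Let $h_\ell$ be the root's row of $H^{(\ell)}$ when $P$ sums over children and divides by $d$. Write $\mathbf E$ for the expectation over the tree and the inputs with the weights held fixed, and put $\bar h_\ell=\mathbf Eh_\ell$.

**Lemma 5.4.** *There are $c,C>0$, depending only on $d$, such that for all $w$ and all $0\le j\le\ell$,*
$$\mathbb E|h_\ell-\nu_\ell\bar h_\ell|^2\le Ce^{-c\ell},\qquad \mathbb P(0<\nu_\ell\le d^{-j})\le Ce^{-cj}.$$

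*Proof.* Drop the index $\ell$. We have $\mathbf E\nu=1$ and $\mathbf E\nu^2\le\kappa:=d/(d-1)$. Put $y=h-\nu\bar h$, so that $\mathbf Ey=0$, and $y=0$ when $\nu=0$. With the convention $0/0=0$, define
$$u=y/\nu,\qquad p=\nu/(1+\nu),\qquad U=\mathbf E|y|^2,\qquad V=\mathbf E\,\nu|u|^2.$$
By Cauchy–Schwarz, $\mathbf Ep\ge p_0:=1/(1+\kappa)$.

*Aggregation.* Let $y'=d^{-1}\sum_iy_i$ and $\nu'=d^{-1}\sum_i\nu_i$, where the sums run over a Poisson$(d)$ number of independent copies of $(y,\nu)$. Then $\mathbf E|y'|^2=U/d$, and
$$\frac{|y'|^2}{\nu'}=\frac1d\sum_i\nu_i|u_i|^2-\frac1{2d^2\nu'}\sum_{i\ne j}\nu_i\nu_j|u_i-u_j|^2.$$
By the Mecke formula, the subtracted term has expectation
$$\frac12\,\mathbf E\frac{\nu_1\nu_2|u_1-u_2|^2}{(\nu_1+\nu_2)/d+\nu''},$$
where $\nu''$ is an independent copy of $\nu'$. By Jensen's inequality, replacing $\nu''$ by its mean $1$ can only decrease this. Since $(\nu_1+\nu_2)/d+1\le(1+\nu_1)(1+\nu_2)$, we obtain
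$$\mathbf E\frac{|y'|^2}{\nu'}\le V-\Delta,\qquad \Delta:=\tfrac12\mathbf E\,p_1p_2|u_1-u_2|^2=\mathbf Ep\cdot\mathbf E\,p|u|^2-|\mathbf E\,pu|^2.$$
Using $\nu\le p+\nu^2$ and $|\mathbf E\,pu|^2\le U$, we also have
$$V\le(\Delta+U)/p_0+U. \tag{5.5}$$

*Activation.* Let $W$ be the next weight matrix, and put
$$\tilde y=\sigma((\nu'\bar h+y')W)-\nu'\sigma(\bar hW),\qquad \zeta=\mathbf E\tilde y.$$
Lemma 5.1(i) gives $\mathbb E_W|\tilde y|^2\le|y'|^2$. The next value of $y$ is $\tilde y-\nu'\zeta$, so the next values of $V$ and $U$ satisfy
$$V^+=\mathbf E\frac{|\tilde y|^2}{\nu'}-|\zeta|^2,\qquad U^+\le\sqrt d\,\mathbf E|\tilde y|^2+\frac{|\zeta|^2}\beta,\qquad \beta:=\frac{1-d^{-1/2}}{\kappa}.$$
The terms in $\zeta$ cancel in $V^++\beta U^+$. Therefore
$$\mathbb E_W[V^++\beta U^+]\le V-\Delta+\beta d^{-1/2}U\le(1-c)(V+\beta U),$$
where the last step uses (5.5). Initially $U=V\le1$, so the first claim follows.

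For the second claim, let $\psi_j$ be the generating function of generation $j$. We have
$$\psi_{\ell-j}(\exp(-d^{j-\ell}))=\mathbb E\exp(-\nu_{\ell-j})\le\mathbb E\frac1{1+\nu_{\ell-j}}\le1-p_0.$$
By Markov's inequality the probability in question is at most
$$3\big[\psi_\ell(\exp(-d^{j-\ell}))-\psi_\ell(0)\big]\le3\big[\psi_j(1-p_0)-\psi_j(0)\big].$$
Both terms in the last bracket converge geometrically to the extinction probability, at which $\psi_1'<1$. ∎

### 5.2. Proof of Theorem 4.1

We begin with the last assertion. Since $\xi_1\ge0$, the columns of $\sigma(\xi_1\xi_1^\top PHW)$ are multiples of $\xi_1$. For symmetric $P$, Lemma 5.1(i) therefore gives
$$\mathbb E\|\Pi H^{(\ell+1)}\|_F^2\le\mathbb E\|\Pi PH^{(\ell)}\|_F^2\le(1-c)^2\,\mathbb E\|\Pi H^{(\ell)}\|_F^2.$$
As $\mathbb E\|H^{(0)}\|_F^2=|I|$, this implies (4.1).

For the main assertion, fix a large $q$ and take $T$ from (4.1). Constants without a subscript will not depend on $q$.

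**Step 1: the features at depth $T$.** Put
$$H=H^{(T)},\qquad m=\eta_1^\top H,\qquad s=\eta_2^\top H,\qquad Y=H-\xi_1m=(\mathrm{Id}-\xi_1\eta_1^\top)\Pi H,$$
and let $s^\perp$ be the component of $s$ orthogonal to $m$. We claim that whp
$$|m|\ge n^{-1},\qquad\|Y\|_F\le n^{C-q},\qquad\|H\|_F\le n^C,\qquad|s^\perp|\ge n^{-C_q}. \tag{5.6}$$
The first bound follows from (5.4), since $\langle\eta_1,\mathbf 1\rangle\ge\langle\eta_1,\xi_1\rangle=1$. The next two follow from (4.1), (5.2) and (G2).

For the last, let $\Lambda$ have rows $\eta_1^\top,\eta_2^\top$. Biorthogonality gives $\operatorname{area}(\Lambda)\ge1$, and $\Lambda P=\operatorname{diag}(1,\lambda)\Lambda$. Apply Lemma 5.3 to the input with $G=\mathrm{Id}$, and then to each layer with $G=PH^{(\ell)}$. Whp,
$$|m|\,|s^\perp|=\operatorname{area}(\Lambda H)\ge\delta(\delta|\lambda|)^T\ge n^{-C_q}.$$
Since $|m|\le n^C$, this proves (5.6). We now condition on $P$ and $H$.

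**Step 2: the remaining layers act linearly.** Put $r=L-T$, and let $(m_j,J_j)$ be the reference path from $m$ with $W_j=W^{(T+j)}$. By Lemma 5.2, whp the events
$$\mathcal G_j=\{|m_j|\ge n^{-2}(1-c)^{j/2}\}$$
hold for all $j\le r$. Since $\eta_1^\top Y=0$, (G2) gives $\|P^jY\|_F\le n^{C-q}(1-c)^j$.

Let $\tilde H_j=P^jHJ_j$. Row $e$ of $P\tilde H_j$ equals
$$\xi_1(e)m_j+(P^{j+1}Y)_eJ_j.$$
If $e$ is of the second kind in (G3), then so is every index reachable from it. Those rows of $H$ vanish by (5.2), because $T\ge q\log n$, and so the displayed row is zero.

For every other $e$ we have $\xi_1(e)\ge n^{-C}$. Lemma 5.1(iii), (5.3) and a union bound over $e$ then give
$$\mathbb P\big(\mathcal G_j\text{ and }\sigma(P\tilde H_jW_{j+1})\ne\tilde H_{j+1}\big)\le n^{C-q}(1-c)^{j/2}.$$
For large $q$ these bounds sum to $o(1)$. By induction, whp $H^{(L)}=\tilde H_r$. Hence
$$(z_1\ z_2)=P^{r+1}H\,\Xi,$$
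where $\Xi$ consists of the first two columns of $J_rW^{(L+1)}$.

**Step 3: the readout.** Up to scale, $z_1=\xi_1(m_rg)+P^{r+1}YJ_rg$, where $g$ is an independent standard Gaussian column. Whp the first term has norm at least $n^{-3}(1-c)^{r/2}$, and by (5.3) the second has norm at most $n^{C-q}(1-c)^r$. We now fix $q$ so large that $z_1/\|z_1\|$ is within $n^{-3}$ of $\pm\xi_1$.

Let $\mathcal R$ be the event that $D_1,\dots,D_r$ all have rank at least two. It holds whp by Lemma 5.2. If $J_j$ has rank at least two, then almost surely every two columns of $J_jW_{j+1}$ are linearly independent. So on $\mathcal R$, almost surely, $\Xi$ has rank two and $m\Xi\ne0$. The column space of $\Xi$ then meets $m^\perp$ in a line, spanned by a unit vector $\omega$.

Let $O$ be orthogonal with $mO=m$. Replacing $W_1$ by $OW_1$ preserves the law of the weights, leaves every $D_j$ unchanged, and sends $\Xi$ to $O\Xi$. Given $\mathcal R$, the line is therefore uniformly distributed in $m^\perp$. Since $w\le n$, whp $|s\omega|\ge|s^\perp|/n$.

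The span of $z_1,z_2$ contains
$$P^{r+1}H\omega=\lambda^{r+1}(s\omega)\,\xi_2+R^{r+1}H\omega.$$
By (5.6) and (G2), the ratio of the norm of the second term to that of the first is at most $n^{C_q}(1-c)^r$. This is at most $n^{-3}$ once $C_*$ is large.

Thus the span contains a unit vector within $O(n^{-3})$ of $\xi_2$. Orthogonalizing it against $z_1$ and normalizing gives $\pm f$. The theorem follows because $|\langle\xi_1,\xi_2\rangle|\le\frac12$. ∎

### 5.3. Proof of Theorem 4.2

Put $d=\mu_1=(a+b)/2$ and $\mu_2=(a-b)/2$. The hypotheses give $1<\sqrt d<|\mu_2|<d$. Different components do not interact in (2.1), so we analyze the network on the whole graph and restrict to the largest component at the end. Let
$$k=\lfloor\tfrac1{10}\log_dn\rfloor,\qquad\chi_1=\mathbf 1,\qquad\chi_2(u\to v)=\tau_u,\qquad\varphi_i=(B^k)^\top\chi_i.$$

We use the following published facts. The first four hold whp.

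- **(F1)** [BLM18, Theorem 4]. The matrix $B$ has simple real eigenvalues $\lambda_i=\mu_i+o(1)$ for $i=1,2$, and all others have modulus at most $\sqrt d+o(1)$. Unit eigenvectors can be chosen with $\xi_1\ge0$, $\langle\xi_1,\xi_2\rangle=o(1)$, and $\xi_2$ within $o(1)$ of $B^k\varphi_2/\|B^k\varphi_2\|$.
- **(F2)** [BLM18, Propositions 19 and 20, and the proof of the former]. We have $\|\varphi_i\|\ge c\sqrt n|\mu_i|^k$ and $\|B^k\varphi_i\|\le C|\mu_i|^k\|\varphi_i\|$. If $x\perp\varphi_1,\varphi_2$, then $\|B^kx\|\le(\log n)^Cd^{k/2}\|x\|$.
- **(F3)** [BLM18, §9]. Each ball of radius $j\le k+1$ has at most $Cd^j\log n$ vertices and at most one cycle.
- **(F4)** [BJR07, Theorems 3.12 and 3.16]. The largest component has diameter $O(\log n)$, and all others have $O(\log n)$ vertices.
- **(F5)** [BLM18, §9]. Given that $uv$ is an edge, the non-backtracking walks of at most $k$ steps from $u\to v$ can be coupled to trace the first $k$ generations of a Poisson$(d)$ Galton–Watson tree, with failure probability at most $n^{-1/2}$.

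We also use the elementary fact that whp $\sum_v\deg(v)^2=O(n)$. Set $P=B/\lambda_1$ and $M=P^k$, and note that $\lambda_1^k=d^kn^{o(1)}$. Let $\eta_1\ge0$ and $\eta_2$ be the left eigenvectors dual to $\xi_1,\xi_2$.

**Step 1: spectral estimates.** In a graph with at most one cycle, at most two non-backtracking walks of a given length join two given directed edges. So (F3) bounds the row sums of $P^j$ by $n^{o(1)}$ for $j\le k$. Reversing edges gives the same bound for the column sums, and hence
$$\|P^j\|\le n^{o(1)}\qquad(j\le k). \tag{5.7}$$

By (5.7), (F2) and the min-max principle, the three largest singular values of $B^k$ are at most $n^{o(1)}$ times $d^k$, $|\mu_2|^k$ and $d^{k/2}$. Let $\Pi_2$ project orthogonally onto $\{\xi_1,\xi_2\}^\perp$. Compare the volumes spanned by $(\xi_1,x)$ and by $(\xi_1,\xi_2,x)$ before and after applying $B^k$. This gives
$$\|\Pi M\|\le n^{-\gamma+o(1)},\qquad\|\Pi_2B^k\|\le n^{o(1)}d^{k/2},\qquad\gamma:=\tfrac1{10}\log_d\tfrac d{|\mu_2|}\in(0,\tfrac1{20}). \tag{5.8}$$

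The identity $\eta_1^\top=\xi_1^\top M+\eta_1^\top\Pi M$ now gives $\|\eta_1\|\le n^{o(1)}$. Similarly,
$$\lambda_2^k\eta_2^\top=\eta_2^\top(\mathrm{Id}-\Pi_2)B^k+\eta_2^\top\Pi_2B^k.$$
Here $\|(\mathrm{Id}-\Pi_2)\eta_2\|\le2$, because $\xi_1,\xi_2$ are nearly orthonormal. Thus $\|\eta_2\|\le n$.

The span of $\xi_1,\xi_2$ is invariant, so $\Pi_2B^{ik}=(\Pi_2B^k)^i$ for $i\ge1$. Together with (5.7) and (5.8), this yields $\|\Pi_2B^j\|\le n(\sqrt d+o(1))^j$ for all $j$. The remainder in (G1) satisfies
$$R^j=(\mathrm{Id}-\xi_1\eta_1^\top-\xi_2\eta_2^\top)\Pi_2P^j.$$
Since $\sqrt d<|\mu_2|<d$, conditions (G1) and (G2) follow.

A given vertex lies in a component with $O(\log n)$ vertices and two or more cycles with probability $O(n^{-2}\log^4n)$. By (F4), whp each small component therefore has at most one cycle, and its block of $B$ has spectral radius at most one. So $\xi_i$ and $\eta_i$ are supported on the largest component, and (G1) and (G2) hold for the restriction to it.

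**Step 2: condition (G3) on the largest component.** Let $\rho=O(\log n)$ be its diameter. Let $e_*$ maximize $\xi_1$, and let $x$ be the head of $e_*$. The values of $\xi_1$ on the successors of $e_*$ sum to $\lambda_1\xi_1(e_*)$, and each is at most $\xi_1(e_*)$. So two of them are at least $(\lambda_1-1)\xi_1(e_*)/n$.

Every edge into $x$ has one of these two edges as a successor, and hence has $\xi_1\ge n^{-2}$. If a non-backtracking walk of $j$ steps leads from $e$ to $e'$, then $\xi_1(e)\ge\lambda_1^{-j}\xi_1(e')$. To bound $\xi_1(e)$ below, it is thus enough to reach $x$ from $e$ in $O(\rho)$ steps.

Let $e=(u\to v)$, and let $\mathcal K$ be the component of $v$ after deleting $uv$. There are three cases.

- *$x\in\mathcal K$.* After the deletion, every vertex is within distance $\rho$ of $u$ or of $v$. On a geodesic in $\mathcal K$ from $v$ to $x$, all vertices beyond position $\rho$ are within $\rho$ of $u$. Its length is therefore at most $3\rho+1$.
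- *$x\notin\mathcal K$ and $\mathcal K$ has a cycle.* Then $uv$ is a bridge. A breadth-first tree of $\mathcal K$ and one extra edge give a non-backtracking walk from $v$ to itself of length at most $2\rho+1$. We continue along $v\to u$, to which the first case applies.
- *$x\notin\mathcal K$ and $\mathcal K$ is a tree.* Then row $e$ of $B^{\rho+1}$ vanishes.

This proves (G3). It remains to show that the network oversmooths at logarithmic depth.

**Step 3: small sets of edges.** Let $\nu=M\mathbf 1$, and write $\nu=\alpha\xi_1+\Pi\nu$. Edge reversal gives $\|B^k\mathbf 1\|=\|\varphi_1\|$. By (F2) and Step 1,
$$\|\nu\|_\infty\le n^{o(1)},\qquad\|\Pi\nu\|\le n^{1/2-\gamma+o(1)},\qquad\alpha=n^{1/2+o(1)}. \tag{5.9}$$
We draw three consequences.

First, $\langle\eta_1,\mathbf 1\rangle=\langle\eta_1,\nu\rangle=\alpha+\langle\eta_1,\Pi\nu\rangle=n^{1/2+o(1)}$. By (5.4), whp
$$\|H^{(\ell)}\|_F\ge n^{1/2-o(1)}\qquad\text{for all }\ell\le\min(L,C\log n). \tag{5.10}$$

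Second, let $\mathbf 1_S$ be the coordinate projection onto a set $S$ of directed edges. We have $\|M\mathbf 1_S\|\le\|\mathbf 1_SM^\top\xi_1\|+\|\Pi M\|$. Moreover $\alpha M^\top\xi_1=M^\top\nu-M^\top\Pi\nu$, and the entries of $M^\top\nu$ are at most $n^{o(1)}$. Hence, simultaneously for all $S$,
$$\|M\mathbf 1_S\|\le n^{o(1)}\big(\sqrt{|S|/n}+n^{-\gamma}\big). \tag{5.11}$$

Third, for each fixed $t\in(0,\gamma)$ there is $c_t>0$ such that whp
$$S_t:=\{e:\nu_e>0,\ \xi_1(e)\le n^{-1/2-t}\}\quad\text{satisfies}\quad|S_t|\le n^{1-c_t}. \tag{5.12}$$
Indeed, an edge of $S_t$ has either $|(\Pi\nu)_e|\ge n^{-t}$ or $0<d^{-k}(B^k\mathbf 1)_e\le n^{-t/2}$. By (5.9), at most $n^{1-2(\gamma-t)+o(1)}$ edges are of the first kind. By (F5) and the second bound of Lemma 5.4, the expected number of the second kind is at most $n^{1-c}$, with $c>0$ depending on $t$.

**Step 4: the first $k$ layers.** For the moment normalize $B$ by $d$ instead of $\lambda_1$, which rescales $H^{(k)}$ and $\nu$ by the same factor $n^{o(1)}$. Let $\bar h_k$ be the function of the weights from Lemma 5.4. By (5.2) on the tree, $\mathbb E|\bar h_k|^2\le C$.

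Given the graph, (5.2) also shows that $\mathbb E|H^{(k)}_e-\nu_e\bar h_k|^2\le C\nu_e^2$, which is at most $n^{o(1)}$ under (F3). We use this bound when the coupling (F5) fails, and Lemma 5.4 when it succeeds. The result is
$$\mathbb E\big[\|H^{(k)}-\nu\bar h_k\|_F^2;\ \text{(F3) holds}\big]\le dn\big(Ce^{-ck}+n^{-1/2+o(1)}\big).$$
Combining this with (5.9), we find $c_0>0$ such that, in either normalization, whp
$$\|\Pi H^{(k)}\|_F\le n^{1/2-c_0}. \tag{5.13}$$

**Step 5: each further block of $k$ layers.** Fix $\ell\ge k$ and condition on $H=H^{(\ell)}$. Write $H=\xi_1m+Y$ with $Y=\Pi H$, and suppose that $\|Y\|_F\le n^{1/2-c_0}$ and $\|H\|_F\ge n^{1/2-o(1)}$. Then $|m|\ge n^{1/2-o(1)}$. We claim that whp
$$\|\Pi H^{(\ell+k)}\|_F\le n^{-c_1}\|Y\|_F, \tag{5.14}$$
where $c_1>0$ depends only on $a,b$.

Set $t=\min(\gamma/2,c_0/4)$ and
$$S=\{e:|Y_e|>n^{-t}\xi_1(e)|m|\},\qquad Y'=Y-\mathbf 1_SY.$$

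*The rows in $S$.* If $\nu_e=0$, then row $e$ of $M$ vanishes. In that case $\xi_1(e)=0$ and $H_e=0$, so $e\notin S$. Each $e\in S\setminus S_t$ thus has $|Y_e|\ge n^{-2t-o(1)}$. It follows that
$$|S|\le|S_t|+n^{1-2c_0+4t+o(1)}\le n^{1-c}.$$
By (5.1) and (5.11), replacing $H$ by $\xi_1m+Y'$ changes the output of the block, in $L^2$ with respect to the Frobenius norm, by at most
$$\|M\mathbf 1_S\|\,\|Y\|_F\le n^{-c}\|Y\|_F. \tag{5.15}$$

*The other rows.* Take the reference path from $m$ with $W_j=W^{(\ell+j)}$, and put
$$\tilde H_j=\xi_1m_j+P^jY'J_j,\qquad\mathcal E_j=\sigma(P\tilde H_jW_{j+1})-\tilde H_{j+1}.$$
Since $P\ge0$ and $P\xi_1=\xi_1$, the row $y=(P^{j+1}Y')_e$ satisfies $|y|\le n^{-t}\xi_1(e)|m|$. If $\xi_1(e)=0$, row $e$ of $\mathcal E_j$ therefore vanishes.

Otherwise, let $\mathcal G_j$ be the event $|m_j|\ge e^{-\epsilon_nk}|m|/\log n=n^{-o(1)}|m|$. Lemma 5.1(iii) and (5.3), together with $(1+5/w)^k=n^{o(1)}$, give
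$$\mathbb E\big[|(\mathcal E_j)_e|^2;\mathcal G_j\big]\le4\,\mathbb E\Big[\frac{|yJ_j|^{5/2}}{(\xi_1(e)|m_j|)^{1/2}};\mathcal G_j\Big]\le n^{-t/2+o(1)}|y|^2.$$
Summing over $e$ and using (5.7), we get $\mathbb E[\|\mathcal E_j\|_F^2;\mathcal G_j]\le n^{-t/2+o(1)}\|Y\|_F^2$.

Let $\Psi_j$ denote the composition of layers $j+1,\dots,k$ of the block. Telescoping,
$$\Psi_0(\tilde H_0)-\tilde H_k=\sum_{j=0}^{k-1}\big[\Psi_{j+1}(\tilde H_{j+1}+\mathcal E_j)-\Psi_{j+1}(\tilde H_{j+1})\big].$$
Given $W_1,\dots,W_{j+1}$, the $j$th term has $L^2$ norm at most $n^{o(1)}\|\mathcal E_j\|_F$, by (5.1) and (5.7). All the events $\mathcal G_j$ hold whp by Lemma 5.2. So whp
$$\|\Psi_0(\tilde H_0)-\tilde H_k\|_F\le n^{-t/4+o(1)}\|Y\|_F. \tag{5.16}$$

Finally, $\Pi\tilde H_k=\Pi MY'J_k$ has $L^2$ norm at most $n^{-\gamma+o(1)}\|Y\|_F$, by (5.3) and (5.8). Together with (5.15) and (5.16), this proves (5.14).

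By (5.10) and (5.13), we can iterate (5.14) any fixed number of times. This gives (4.1) for every $q$, with $T$ a constant multiple of $k$. Restricting to the largest component can only decrease $\|\Pi H^{(T)}\|_F$.

**Step 6: rounding.** Theorem 4.1 and (F1) now show that whp $f$ is within $o(1)$ of $\pm\xi_2$. By (F2),
$$\frac{\langle\chi_2,B^k\varphi_2\rangle}{\|B^k\varphi_2\|}=\frac{\|\varphi_2\|^2}{\|B^k\varphi_2\|}\ge c\sqrt n.$$
Since $\|\chi_2\|=O(\sqrt n)$, (F1) gives
$$\Big|\frac1n\sum_v\tau_vF_v\Big|=\frac{|\langle\chi_2,f\rangle|}{\sqrt n}\ge c.$$

Also $F_v^2\le n\deg(v)\sum_{u\sim v}f(v\to u)^2$, so Hölder's inequality gives
$$\frac1n\sum_v|F_v|^{4/3}\le\Big(\frac1n\sum_v\deg(v)^2\Big)^{1/3}\le C.$$
The mean of $K\hat\tau_v$ over $U_v$ is $F_v$ clipped to $[-K,K]$, which differs from $F_v$ by at most $K^{-1/3}|F_v|^{4/3}$. The conditional mean of $n^{-1}\sum_v\hat\tau_v\tau_v$ therefore has modulus at least $(c-CK^{-1/3})/K$. Its conditional variance is at most $1/n$. Choosing $K$ large completes the proof. ∎

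### 5.4. Proof of Corollary 4.3

Whp $\|A-\mathbb EA\|=O(\sqrt{\log n})$ [LR15, Theorem 5.2]. By Weyl's inequality, the two largest eigenvalues of $A$ are $(1+o(1))\frac{a\pm b}2\log n$, and all others are $O(\sqrt{\log n})$ in modulus. After normalization, (G1) and (G2) hold with $\eta_i=\xi_i$, $\lambda\to\frac{a-b}{a+b}$ and $\|R\|=o(1)$.

Since $\sqrt a-\sqrt b>\sqrt2$, [AFWZ20, Theorem 3.2] gives whp, for a suitable sign of $\xi_2$,
$$\min_v\tau_v\xi_2(v)\ge c/\sqrt n. \tag{5.17}$$

To check (G3), fix $v$, take $u$ in the other community, and put $j=\lceil\log n\rceil$. Then
$$0\le(P^j)_{uv}\le\xi_1(v)-c^2\lambda^j/n+\|R\|^j,$$
so $\xi_1(v)\ge n^{-C}$. Thus $P$ is gapped and symmetric. Theorem 4.1 places $f$ within $n^{-2}$ of $\pm\xi_2$, and (5.17) gives $\operatorname{sign}(f)=\pm\tau$. ∎
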